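# The Poisson Boundary of Expanding Affine Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounded harmonic functions of a random walk on the real affine group are understood when the walk contracts on average, when it is centred, and when its step law is spread out. The expanding singular case has remained open. We study it with Poisson partitions of the line, which are related to the regularised Cramér geometry that Wang et al. introduced for distributional Bellman operators. For a fixed dilation and bounded translations, we determine the Poisson boundary completely. If the associated self-similar measure has dimension less than one, the boundary is the space of its blow-ups. If the dimension is one, the boundary is a compact abelian group, trivial unless the dilation is a Pisot number. For an arbitrary step law with logarithmic moments, the boundary is trivial when the entropy exceeds the Lyapunov exponent and non-trivial when it is smaller. At equality both outcomes occur, and for random dilations we do not classify them. These results answer a question of Brofferio on walks with dilations by 2 and 3.

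## 1. Introduction

A random affine map $x\mapsto\gamma x+R$ with $\gamma>0$ defines the equation

$$f(a,b)=\mathbb E\,f(a\gamma,\;b+aR).\tag{1}$$

This is a Bellman equation with discount $\gamma$, reward $R$ and accumulated return $b$. It also defines the harmonic functions of a random walk on the affine group, and the Poisson boundary is the space that represents its bounded solutions. Under logarithmic moments, the theory depends on $\chi=\mathbb E\log\gamma$. The boundary is the real line if $\chi<0$ and is trivial if $\chi=0$. It is also trivial if $\chi>0$ and the step law is spread out (Raugi, 1977, 1978; Élie, 1984; Babillot, 2006).

Brofferio (2015, Section 1) records the remaining case, $\chi>0$ with a singular step law, as open. She shows that walks on the Baumslag–Solitar group $BS(1,p)$ have a solenoid as their real boundary. She then asks whether the real boundary is trivial for expanding walks on $\mathrm{Aff}(1/2,1/3)$, the dense subgroup generated by unit translations and dilations by 2 and 3.

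Her construction rests on a discrete orbit, which dense groups do not provide. The entropy theory of countable groups does not apply directly either. It distinguishes two products of steps however close they are, whereas a continuous harmonic function need not. The products can be superexponentially close.

The question is therefore: *what are the bounded solutions of (1) when the walk expands and its step law has no smoothness?*

We use Poisson partitions of the line, which are related to the work of Wang et al. (2026). They leave the Bellman update unchanged, use its linear action on differences of distributions in Fourier coordinates, and vary only the geometry, through the weights $(\omega^2+\epsilon)^{-1}$. We treat $\epsilon$ as a resolution. Translations then act isometrically, and dilations only change the resolution.

The contributions are the following.

- For a fixed dilation and any bounded law of translations, we identify the Poisson boundary (Theorem 10). No separation or arithmetic hypothesis is made.
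- For every step law with logarithmic moments, the boundary is trivial if $h^*>\chi$ and non-trivial if $h^*<\chi$ (Theorem 14). Here $h^*$ is the usual asymptotic entropy whenever the step law has finite Shannon entropy.
- Both answers to Brofferio's question occur among finitely supported laws that generate $\mathrm{Aff}(1/2,1/3)$ as a semigroup (Corollary 15).

Section 2 fixes notation and Section 3 describes the method. Section 4 develops the entropy of the regularised geometry. Sections 5 and 6 prove the two theorems. Sections 7–9 cover related work, limitations and conclusions.

## 2. Preliminaries and Analytical Background

### 2.1 Affine Walks and Harmonic Functions

We write $(a,b)$ for the map $x\mapsto ax+b$ with $a>0$. Let $g_k=(\gamma_k,R_k)$ be independent with law $\mu$, and set

$$W_n=g_1\cdots g_n=(A_n,Z_n),\qquad A_n=\gamma_1\cdots\gamma_n,\qquad Z_n=\sum_{k=1}^nA_{k-1}R_k .$$

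**Assumption 1 (Expansion).** Throughout, $\mathbb E|\log\gamma|<\infty$, $\mathbb E\log(1+|R|)<\infty$ and $\chi=\mathbb E\log\gamma>0$.

Let $\Lambda$ be the closed subgroup of $(0,\infty)$ generated by the support of $\gamma$, and let $G=\{(a,b):a\in\Lambda,\ b\in\mathbb R\}$. A function $f\in L^\infty(G)$ is *harmonic* if (1) holds Haar-almost everywhere. The walk is *Liouville* if all such functions are constant, that is, if its Poisson boundary is trivial. It is *lazy* if $\mu=\frac12(\delta_{(1,0)}+\mu')$ for a probability measure $\mu'$.

**Lemma 2 (Standard reductions).**

1. If the walk is not Liouville, some bounded continuous $f$ satisfies (1) everywhere and has $f(1,\cdot)$ non-constant.
2. Suppose the walk is lazy and Liouville. If $g_0,g_0'$ have densities on $G$ and are independent of the walk, the total variation distance between $g_0W_n$ and $g_0'W_n$ tends to zero.

*Proof.* See Appendix A.1. ∎

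### 2.2 The Entropy of the Walk

We write $H$ for Shannon entropy and $I$ for mutual information. Cut the steps into consecutive blocks of length $\ell$. Let $\mathcal B_i$ be the unordered multiset of steps in block $i$, and let $\mathcal M_\ell=\sigma(\mathcal B_1,\mathcal B_2,\dots)$. Given $\mathcal M_\ell$, the blocks are independent uniform orderings, so $W_{n\ell}$ takes finitely many values. Define

$$h^*=\sup_{\ell\ge1}\ \limsup_{n\to\infty}\frac{H(W_{n\ell}\mid\mathcal M_\ell)}{n\ell}\in[0,\infty].$$

**Lemma 3 (Consistency).** If $\mu$ is discrete and $H(\mu)<\infty$, then $h^*$ equals the asymptotic entropy $h=\lim_n H(W_n)/n$.

*Proof.* See Appendix A.2. ∎

### 2.3 The Stationary Law of the Inverse Walk

The variables $Y_n=g_1^{-1}\cdots g_n^{-1}(0)=-\sum_{k\le n}R_k/A_k$ converge almost surely. Let $Y$ be the limit and $\eta$ its law. Then $Y=Y_n+Y^{(n)}/A_n$, where $Y^{(n)}\sim\eta$ is built from the steps after time $n$. Reversing the first $n$ steps shows that $-Z_n/A_n$ has the law of $Y_n$.

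By induction, $\log(1+|Y_n|)\le\sum_{k\le n}\big(\log(1+|R_k|)+|\log\gamma_k|\big)$. Uniform integrability therefore gives

$$\tfrac1n\log(1+|Y_n|)\to0\quad\text{in }L^1.\tag{2}$$

## 3. Methodological Framework

The argument has three stages.

1. *Regularisation as a resolution.* The weight $(\omega^2+\epsilon)^{-1}$ corresponds to a Poisson partition of the line. The entropy gained by refining the partition is an explicit functional of the distribution function, controlled by Cramér distances inside the cells.
2. *Spectral deconvolution.* For a fixed dilation, the boundary is encoded by conditional laws of the walk. Their convolutions with dilates of $\eta$ all equal one blow-up of $\eta$. Fourier analysis inverts these convolutions away from a discrete set of frequencies.
3. *Entropy against martingale energy.* If $h^*>\chi$, a linear amount of entropy lies below unit resolution. This produces many pairs of nearby products, and the martingale of a non-constant harmonic function cannot accommodate them.

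## 4. The Cramér Geometry and its Entropy

### 4.1 Realisation by Poisson Partitions

For laws $P,P'$ with characteristic functions $\phi_P,\phi_{P'}$, the regularised distance of Wang et al. is

$$d_{C,\epsilon}^2(P,P')=\frac1{2\pi}\int\frac{|\phi_P(\omega)-\phi_{P'}(\omega)|^2}{\omega^2+\epsilon}\,d\omega .$$

At $\epsilon=0$ this is the Cramér distance $d_C$, the $L^2$ distance between distribution functions.

Let $\Pi$ be a unit-rate Poisson process on $\mathbb R\times(0,\infty)$, independent of everything else. Cut the line at those $x$ for which $(x,\theta)\in\Pi$ with $\theta\le\lambda$, and let $Q_\lambda(x)$ be the cell containing $x$. Two points share a cell with probability $e^{-\lambda|x-y|}$. Summing over cells gives

$$\mathbb E\sum_Q\big(P(Q)-P'(Q)\big)^2=2\lambda\,d^2_{C,\lambda^2}(P,P').$$

The entropy of this geometry is $H_\lambda(X)=H(Q_\lambda(X)\mid\Pi)$. It is concave in the law of $X$ and invariant under translations and reflection. It satisfies $H_\lambda(aX)=H_{a\lambda}(X)$. For finitely supported $X$, it increases to $H(X)$ as $\lambda\to\infty$. A conditional version of any such functional means its average over the conditional laws. The letter $C$ denotes absolute constants.

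**Lemma 4 (Stability).** With $\psi(t)=C(t+\sqrt t)$, any jointly distributed $X,X'$ satisfy

$$H\big(Q_\lambda(X)\mid Q_\lambda(X'),\Pi\big)\le\psi\big(\mathbb E\log(1+\lambda|X-X'|)\big).$$

*Proof.* See Appendix B.1. ∎

### 4.2 The Entropy Density

Let $\beta$ be the binary entropy function and $\kappa(u,v)=(u+v)\beta(u/(u+v))$. Let $F$ be the distribution function of $X$, and let $s,t$ be independent exponential variables of rate $\lambda$. Define

$$U_\lambda(X)=\lambda\,\mathbb E\int\kappa\big(F(x)-F(x-s),\,F(x+t)-F(x)\big)\,dx .$$

For $r\neq0$, write $\varrho_r$ for the density of $X+r\mathsf u$, where $\mathsf u$ is independent and uniform on $[0,1]$.

**Lemma 5 (Entropy density).** The functional $U_\lambda$ is concave and translation invariant, and $0\le U_\lambda\le1$. For $\lambda<\lambda'$,

$$H_{\lambda'}(X)=H_\lambda(X)+\int_\lambda^{\lambda'}U_\theta(X)\,\frac{d\theta}{\theta}.\tag{3}$$

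Moreover,

$$\frac\lambda2\,\mathbb E\Big[\frac{st}{s+t}\|\varrho_s-\varrho_{-t}\|_1^2\Big]\le1-U_\lambda(X)\le\frac\lambda2\,\mathbb E\big[\kappa(s,t)\|\varrho_s-\varrho_{-t}\|_1\big].\tag{4}$$

*Proof.* See Appendix B.2. ∎

### 4.3 Entropy below Unit Resolution

Let $D_j=[2^{-j},2^{1-j})$. For finitely supported $X$, let $p_j(X)$ be the maximum of $\mathbb P(|X-X'|\in D_j)$ over exchangeable pairs $(X,X')$ with the given marginal law.

**Proposition 6 (Hidden entropy produces pairs).** Suppose $X$ is a sum of $n$ independent variables, each taking at most $m$ values. For all integers $J\ge0$ and all $u\in(0,1)$,

$$H(X)-H_1(X)\le C\Big(1+J+nm\,u^{1/5}+u^{-1}\sum_{j\ge J}p_j(X)\Big).$$

*Proof sketch.* The Cramér distances within cells bound the left side by $C+C\sum_{j\ge0}p_j^{1/4}$. Sums of independent copies of $X$ have small entropy, which limits the number of scales that can contribute. The full proof is in Appendix B.3. ∎

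## 5. Exact Realisation of the Boundary for a Fixed Dilation

### 5.1 Assumptions and Setup

**Assumption 7 (Fixed dilation).** In this section, $\gamma>1$ is constant and $R$ is bounded.

Write $f_k=f(\gamma^k,\cdot)$, and let $\phi$ be the characteristic function of $R$. Extend $(R_j)$ to an independent sequence indexed by $\mathbb Z$. Let $\xi$ be an independent Cauchy variable, with density $w$, and put

$$V_n=\sum_{j\le n}\gamma^{j-1}R_j,\qquad X_n=\xi+V_n .$$

Let $\eta_n$ be the law of $-V_n$, which is also the law of $\gamma^nY$. Since $V_n$ is bounded, $X_n$ has a continuous density $w_n$ that lies between two positive multiples of $w$.

Let $\mathcal T$ be the tail $\sigma$-field of the Markov chain $(X_n)$. By martingale convergence and the Markov property, the formulas

$$\Phi=\lim_k f_k(X_k),\qquad f_k(X_k)=\mathbb E[\Phi\mid\xi,\ R_j\ (j\le k)]\tag{5}$$

identify the bounded harmonic functions isometrically with $L^\infty(\mathcal T)$. Thus $\mathcal T$ is the Poisson boundary.

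By concavity and translation invariance, $U_\lambda(V_n)$ is non-decreasing in $n$. Hence (3) shows that the following limit exists:

$$d=\lim_{\lambda\to\infty}\frac{H_\lambda(Y)}{\log\lambda}=\frac1{\log\gamma}\int_1^\gamma\lim_nU_\lambda(V_n)\,\frac{d\lambda}\lambda .\tag{6}$$

This is the entropy dimension of $\eta$, because $H_\lambda$ differs by a bounded amount from the entropy on a grid of mesh $1/\lambda$.

### 5.2 Blow-ups and Conditional Laws

Let $(V_n')$ be an independent copy of $(V_n)$. For $k\le n$, define random measures

$$\Theta_n=\frac{\mathrm{Law}(X_n-V_n'\mid X_n)}{w_n(X_n)},\qquad K_{k,n}=\frac{\mathrm{Law}(X_n-V_n'+V_k'\mid X_n)}{w_n(X_n)} .$$

By Bayes' formula, $w\Theta_n$ and $w_kK_{k,n}$ are the conditional laws of $\xi$ and $X_k$ given $X_n,X_{n+1},\dots$. By reverse martingale convergence, they almost surely converge weakly to the conditional laws given $\mathcal T$. Write these limits as $w\Theta$ and $w_kK_k$.

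Convolution with a compactly supported law is vaguely continuous. The identities that hold for finite $n$ therefore give

$$\Theta=K_k*\eta_k,\qquad K_k=K_{k+1}*\mathrm{Law}(-\gamma^kR).\tag{7}$$

Conditioning (5) on $\mathcal T$ gives $\Phi=\lim_k\int f_kw_k\,dK_k$. So **the measures $K_k$ generate $\mathcal T$**.

Write $[\sigma]$ for a non-zero Radon measure taken up to a positive scalar. The group $G$ acts on these classes by push-forward. Since $[\Theta_n]=(1,X_0)W_n[\eta]$, the *blow-up*

$$\Xi=\lim_n\,[W_n\eta]$$

exists almost surely, and $[\Theta]=(1,X_0)\,\Xi$.

**Proposition 8 (Two types of blow-up).** Almost surely, $\Theta([-T,T])\le T^{d+o(1)}$ as $T\to\infty$. If $d=1$, then $\xi$ is independent of $\mathcal T$, so $\Theta$ is Lebesgue measure.

*Proof.* See Appendix C.1. ∎

**Lemma 9 (Discrete spectrum).** Let $\sigma$ be a signed Radon measure with $\int w\,d|\sigma|<\infty$, whose Fourier transform is supported on a closed discrete set $\Sigma$. Near each $\omega\in\Sigma$, this transform agrees with that of $c_\omega e^{i\omega x}$ for a constant $c_\omega$. These constants determine $\sigma$, and

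$$|c_\omega|\le C\liminf_{T\to\infty}T^{-1}|\sigma|([-T,T]).$$

*Proof.* See Appendix C.2. ∎

### 5.3 The Poisson Formula

Define the set of resonant frequencies

$$\mathcal E=\Big\{\omega\in\mathbb R:\ \sum_{k\ge0}\big(1-|\phi(\gamma^k\omega)|^2\big)<\infty\Big\}.$$

It is a group, because $1-|\phi(\omega)|^2=\frac12\mathbb E|e^{i\omega(R_1-R_2)}-1|^2$.

For $\omega\in\mathcal E$ and large $k$, the sequence $e^{i\omega X_n}/\prod_{j=k}^{n-1}\phi(\gamma^j\omega)$ is a bounded martingale in $n$. Its limit has constant positive modulus. Rescaling it gives a tail variable $e_\omega$ of modulus one, and $e^{-i\omega\xi}e_\omega$ depends only on $(R_j)$.

**Theorem 10 (Poisson formula).** Suppose Assumption 7 holds.

1. If $d<1$, the Poisson boundary is non-trivial and is generated by $[\Theta]$. The bounded harmonic functions are exactly
$$f(g)=\mathbb E\,u(g\,\Xi),$$
where $u$ is a bounded Borel function, unique up to null sets of the law of $[\Theta]$.
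2. If $d=1$, the variables $(e_\omega)_{\omega\in\mathcal E}$ form an orthonormal basis of $L^2(\mathcal T)$. The Poisson boundary is the compact dual of the discrete group $\mathcal E$, with its Haar measure.

*Proof.* The Fourier transform of $\eta_k$ is entire and not identically zero, so its real zeros form a closed discrete set. Also, if $K\ge0$ and $K*\eta_k=\Theta$, then

$$K([-T,T])\le\Theta([-T-t_k,\,T+t_k]),\tag{8}$$

where $\eta_k$ is supported in $[-t_k,t_k]$.

*Part 1.* Suppose that $K,K'\ge0$ both integrate $w$ and that $K*\eta_k=K'*\eta_k=\Theta$. The transform of $K-K'$ is supported on the zeros of $\widehat\eta_k$. By (8), Proposition 8 and Lemma 9, all its coefficients vanish, so $K=K'$.

Thus $\Theta$ determines every $K_k$. It does so measurably, since an injective Borel map between standard Borel spaces has a Borel inverse. The class $[\Theta]$ determines $\Theta$ through $\int w\,d\Theta=1$. Hence $[\Theta]$ generates $\mathcal T$.

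Now $[\Theta]=(\gamma^k,X_k)\,\Xi_k$, where $\Xi_k$ is a copy of $\Xi$ built from $R_{k+1},R_{k+2},\dots$. The formula and the uniqueness statement follow from (5). If $\mathcal T$ were trivial, $\Theta$ would be Lebesgue measure, contradicting Proposition 8.

*Part 2.* We first note that a bounded tail variable depending only on $(R_j)$ is constant. Indeed, (5) then shows that $f_k(\xi+V_k)$ does not depend on $\xi$, so each $f_k$ is constant.

Since $K_k*\eta_k$ is Lebesgue measure, the transform of $K_k$ is supported on $0$ and the zeros of $\widehat\eta_k$. By (7), (8) and Lemma 9, its coefficients satisfy

$$|c_{k,\omega}|\le C,\qquad c_{k,\omega}=\phi(\gamma^k\omega)\,c_{k+1,\omega}.$$

So $c_{k,\omega}\ne0$ forces $\prod_{j\ge k}|\phi(\gamma^j\omega)|>0$, and hence $\omega\in\mathcal E$.

The translate of $[K_k]$ by $-\xi$ depends only on $(R_j)$. The same holds for $K_k$ itself, because the normalisation $K_k*\eta_k=\mathrm{Leb}$ is translation invariant. Therefore $c_{k,\omega}e_\omega$ is a tail variable depending only on $(R_j)$, and is constant. It follows that the $e_\omega$ generate $\mathcal T$.

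For the same reason, $e_\omega e_{\omega'}$ is a constant multiple of $e_{\omega+\omega'}$. Their span is thus a unital $*$-algebra generating $\mathcal T$, and is dense in $L^2(\mathcal T)$. For $\omega\neq0$, independence gives $\mathbb Ee_\omega=\mathbb E[e_\omega\mid\xi]$. The right side is a multiple of $e^{i\omega\xi}$, so both sides vanish. This proves orthonormality, and separability shows that $\mathcal E$ is countable.

Finally, the circle group is divisible, so the phases can be chosen to make $\omega\mapsto e_\omega$ multiplicative. This random character of $\mathcal E$ has vanishing non-trivial Fourier coefficients, so its law is Haar measure. ∎

Two known theorems make the alternative explicit.

- If $\alpha\ne0$ and $\sum_k\operatorname{dist}(\alpha\gamma^k,\mathbb Z)^2<\infty$, then $\gamma$ is a Pisot number, integers included, and $\alpha\in\mathbb Q(\gamma)$. Conversely, the series converges when $\gamma$ is Pisot and $\alpha\in\mathbb Z[\gamma]$ (Pisot's theorem; see Salem, 1963).
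- The self-similar measure of finitely many contracting similarities of the line has dimension $\min\{1,h/\chi\}$ (OpenAI, 2026; Kittle and Kogler, 2026).

Apply the first with $\alpha=\omega(R_1-R_2)/2\pi$. For non-constant $R$, it shows that $\mathcal E=\{0\}$ unless $\gamma$ is Pisot. Together the two results give the following.

**Corollary 11 (Finitely many translations).** Let $R$ be non-constant with finite support.

- If $h<\log\gamma$, the boundary is the space of blow-ups of $\eta$.
- If $h\ge\log\gamma$, the boundary is non-trivial exactly when $\gamma$ is Pisot and all differences of values of $R$ lie in $c\,\mathbb Q(\gamma)$ for a single $c\ne0$.

## 6. The Liouville Property for Random Dilations

We now impose only Assumption 1.

### 6.1 Nearby Products

Let $q_j(N)$ be the supremum of $\mathbb P(|Z-\tilde Z|\in D_j)$ over all pairs $W=(A,Z)$ and $\tilde W=(A,\tilde Z)$ that share their dilation part and each have the law of $W_N$.

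**Proposition 12 (Few nearby products).** Suppose the walk is not Liouville. For every $\varepsilon>0$ there is $J\ge0$ such that $\sum_{j\ge J}q_j(N)\le\varepsilon N$ for all $N\ge1$.

*Proof sketch.* Insert the pair at a time $k$ when $A_k$ is of order $2^j$. The two continuations differ by a translation of order one. A non-constant harmonic function detects this, which costs martingale energy between times $k$ and $k+N$. The full proof is in Appendix D.1. ∎

### 6.2 The Threshold

**Proposition 13 (Entropy of a Liouville walk).** If the walk is Liouville, then $h^*\ge\chi$.

*Proof sketch.* By (4), the entropy density tends to one at every resolution, so each step adds entropy $\chi$. The full proof is in Appendix D.2. ∎

**Theorem 14 (Entropy threshold).** The walk is Liouville if $h^*>\chi$, and is not Liouville if $h^*<\chi$.

*Proof.* The second assertion is Proposition 13. For the first, suppose the walk is not Liouville. Fix $\ell$ and let $N=n\ell$.

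Given $\mathcal M_\ell$, every $A_{i\ell}$ is known. Hence $Z_N$ is conditionally a sum of $n$ independent variables with at most $\ell!$ values each. Choose optimal exchangeable pairs for these conditional laws. This is a finite linear programme, so the choice can be made measurably. It gives $p_j(Z_N\mid\mathcal M_\ell)\le q_j(N)$. Propositions 6 and 12 and concavity then yield

$$H(W_N\mid\mathcal M_\ell)\le H_1(Z_N)+C\big(1+J+n\,\ell!\,u^{1/5}+\varepsilon N/u\big).$$

By (2) and the law of large numbers, $\mathbb E\log(1+e^{-\chi N}|Z_N|)=o(N)$. Scaling, (3) and Lemma 4 with $X'=0$ give

$$H_1(Z_N)\le\chi N+H_1(e^{-\chi N}Z_N)=\chi N+o(N).$$

Divide by $N$, and let $n\to\infty$, then $\varepsilon\to0$, then $u\to0$. Since $\ell$ was arbitrary, $h^*\le\chi$. ∎

### 6.3 Brofferio's Question

**Corollary 15.** There are finitely supported laws with $\chi>0$ that generate $\mathrm{Aff}(1/2,1/3)$ as a semigroup and have a non-trivial boundary on the real affine group. There are also such laws with a trivial boundary.

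*Proof.* Let $\gamma$ take the values $3,\frac13,2,\frac12$ with probabilities $0.4,\,0.1,\,0.2,\,0.3$. Let $R$ be independent and uniform on $\{-1,0,1\}$. Call this law $\mu_0$. Its support generates the group as a semigroup, and $\chi=0.3\log3-0.1\log2>0$.

Condition on the dilations. For each 3-adic valuation attained by $A_0,\dots,A_{n-1}$, select one term $A_{k-1}R_k$ whose coefficient has that valuation. Condition also on the unselected rewards. Then $Z_n$ determines the selected rewards, by uniqueness of 3-adic expansions. The valuation moves by at most one per step and has drift $0.3$, so on average at least $0.3(n-1)$ terms are selected. Thus $h\ge0.3\log3>\chi$, and $\mu_0$ is Liouville.

For $\mu=(1-\delta)\delta_{(2,0)}+\delta\mu_0$, we have $h\le H(\mu)\to0$ and $\chi\to\log2$ as $\delta\downarrow0$. So $\mu$ is not Liouville for small $\delta$. ∎

## 7. Related Work

**Boundaries of affine groups.** The classical results are due to Azencott (1970), Raugi (1977, 1978) and Élie (1984), and are surveyed by Babillot (2006). The closest earlier work is Brofferio (2015), who also reports a related unpublished example of Quint. Bénard and Frisch (2026) study the Choquet–Deny property of Lie groups, which concerns all admissible step laws at once. Proposition 12 develops the method of periods, in which martingale convergence forces translation invariance (Raugi, 1978).

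**Entropy and dimension.** Hochman (2014) related dimension drop to superexponentially close products. OpenAI (2026) and Kittle and Kogler (2026) proved the dimension formula without separation. The latter proof uses an entropy inequality for independent sums, expressed through variance across scales. Proposition 6 is an estimate of this kind, and we claim no priority for the principle that hidden entropy forces local fluctuations. Adding such fluctuations along a walk is the idea of variance summation (Kittle and Kogler, 2025). Conditioning on block multisets follows Galicer et al. (2016), and averaging entropy over random partitions follows the practice in Varjú (2019).

**Blow-ups and tilings.** Blow-ups of fractal measures go back to Furstenberg. See Hochman (2010), and Bárány et al. (2023) for measures with overlaps. Locating the spectrum of a tiling among the Fourier zeros of its tile is a classical device (Kolountzakis and Lagarias, 1996). Applying Pisot's theorem to Bernoulli-type products is classical as well (Salem, 1963).

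**Position of this paper.** The dimension formula does not decide the Liouville property on $G$, since walks with $d=1$ can have either kind of boundary. It is used here only in Corollary 11 and the first example below. Theorems 10 and 14 are independent of it. From Wang et al. (2026) we take the family of regularised distances that Section 4.1 relates to Poisson partitions.

## 8. Discussion

### 8.1 Both outcomes occur at the threshold

Let $\gamma=3$, with $R$ uniform on $\{0,1,2\}$ or on $\{0,1,\sqrt2\}$. In both cases distinct words give distinct maps, so $h=\chi=\log3$. By Corollary 11, the first boundary is non-trivial and the second is trivial. No criterion involving only $h$ and $\chi$ can decide the equality case.

Dense dilation groups allow another obstruction. Give mass $\frac13$ to $(3,0)$ and mass $\frac23$ to $(\frac32,-\frac12)$. The inverse maps split $[0,1]$ in the ratio $1:2$, so again $h=\chi$. Each interval $gW_n[0,1]$ is one of the two pieces of the next.

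Let $f(g)$ be the probability that repeated splitting of these intervals produces a piece that contains $0$ and has length in $[1,1.1]$. This event is unchanged when an initial segment of the path is deleted, so $f$ is harmonic. Suppose $0$ is interior to $g[0,1]$. Then $f(g)=1$ if that interval has length in $[1,1.1]$, and $f(g)=0$ if its length is in $(1.1,1.5)$. So this walk is not Liouville.

### 8.2 Scope and outlook

Two questions remain for random dilations. We do not classify the walks with $h^*=\chi$, and the last example shows that a classification must include tilings as well as resonances. When $h^*<\chi$, we prove that the boundary is non-trivial but give no geometric model. For a fixed dilation and bounded translations, Theorem 10 resolves both questions.

## 9. Conclusion

The Liouville theorem for expanding affine walks extends from spread-out laws to all laws whose entropy exceeds their expansion rate, and it fails below that rate. When the dilation is fixed and the translations are bounded, every bounded harmonic function comes from the blow-ups of a self-similar measure or from resonant frequencies.

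## Appendix A. Proof Details in Section 2

### A.1 Proof of Lemma 2

Let $f$ be harmonic and $\zeta\in C_c(G)$. The function $g\mapsto\int\zeta(k)f(kg)\,dk$ is bounded, continuous and harmonic at every point. Such functions approximate $f$ in the weak-$*$ topology. Any of them that does not depend on $b$ is harmonic on the abelian group $\Lambda$, and is constant by the theorem of Choquet and Deny (1960). So if $f$ is non-constant, one of them depends on $b$ at some $a$. Left translation by $(a,0)$ gives part 1.

For part 2, the Hahn–Banach theorem shows that the measures $\sigma-\sigma*\mu$, with $\sigma$ absolutely continuous, are dense among absolutely continuous signed measures of mass zero. Laziness gives $\|\mu^{*n}-\mu^{*(n+1)}\|\to0$, by comparing two binomial laws. The claim follows. ∎

### A.2 Proof of Lemma 3

We have

$$H(W_{n\ell})-nH(\mathcal B_1)\le H(W_{n\ell}\mid\mathcal M_\ell)\le H(W_{n\ell}).$$

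The multiplicity of an atom $g$ in $\mathcal B_1$ has entropy at most $\min\{\log(\ell+1),\,\ell\beta(\mu(g))\}$. Since $\sum_g\beta(\mu(g))<\infty$, dominated convergence gives $H(\mathcal B_1)=o(\ell)$. ∎

## Appendix B. Proof Details in Section 4

We use the standard inequality $\beta(u)\le2\sqrt{u(1-u)}$.

### B.1 Proof of Lemma 4

Let $N$ be the signed number of cuts between $X'$ and $X$. The conditional entropy is at most $H(N)$. With $t=\mathbb E\log(1+\lambda|X-X'|)$, Jensen's inequality gives $\mathbb E\log(1+|N|)\le t$. Hence $\mathbb P(N\ne0)\le t/\log2$. Comparison with the weights $3/(\pi^2k^2)$ on $k\neq0$ yields

$$H(N)\le\beta(\mathbb P(N\ne0))+\mathbb E\big[\mathbf 1_{N\ne0}\log(\pi^2N^2/3)\big]\le C(\sqrt t+t).\qquad∎$$

### B.2 Proof of Lemma 5

Splitting a cell into pieces of masses $u$ and $v$ adds $\kappa(u,v)$ to the entropy. Each cell receives finitely many cuts between levels $\lambda$ and $\lambda'$. Summing over these cuts and applying Mecke's formula gives (3).

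The function $\kappa$ is concave, homogeneous of degree one and non-decreasing in each variable. In particular, $U_\lambda$ is concave. Since $s/(s+t)$ is uniform and independent of $s+t$, we have $\lambda\mathbb E\kappa(s,t)=2\int_0^1\beta=1$. Therefore

$$1-U_\lambda(X)=\lambda\,\mathbb E\Big[\kappa(s,t)-\int\kappa(s\varrho_s,\,t\varrho_{-t})\,dx\Big].$$

With $\bar\varrho=(s\varrho_s+t\varrho_{-t})/(s+t)$, the bracket equals $s\,\mathrm{KL}(\varrho_s\|\bar\varrho)+t\,\mathrm{KL}(\varrho_{-t}\|\bar\varrho)$. Pinsker's inequality gives the lower bound in (4), and hence $U_\lambda\le1$. The upper bound follows from $\kappa(s\varrho_s,t\varrho_{-t})\ge\kappa(s,t)\min\{\varrho_s,\varrho_{-t}\}$. ∎

### B.3 Proof of Proposition 6

*Step 1: entropy and Cramér distances.* Let $Q=Q_\lambda(X)$. Let $P_Q$ be the law of $X$ conditioned on this cell, with distribution function $F_Q$. Resample $X'$ from $P_Q$, so that $(X,X')$ is exchangeable. Then

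$$U_\lambda(X)=\lambda\,\mathbb E\int_Q\beta(F_Q),\qquad \mathbb E\int F_Q(1-F_Q)=\mathbb E\,d_C^2(\delta_X,P_Q)=\tfrac12\mathbb E|X-X'|.$$

Since $\mathbb E|Q|=2/\lambda$, the Cauchy–Schwarz inequality gives $U_\lambda(X)\le2(\lambda\mathbb E|X-X'|)^{1/2}$.

Put $t_j=\lambda2^{-j}$. The probability that $|X-X'|\in D_j$ is at most $p_j$. It is also at most $\mathbb P(|Q|\ge2^{-j})=(1+t_j)e^{-t_j}$. Taking the geometric mean of these bounds, and using subadditivity of the square root,

$$U_\lambda(X)\le C\sum_{j\in\mathbb Z}p_j^{1/4}\,t_j^{1/2}e^{-t_j/5}.$$

Integrate against $d\lambda/\lambda$ over $\lambda\ge1$. The terms with $j<0$ have a bounded sum, so (3) gives

$$H(X)-H_1(X)\le C+C\sum_{j\ge0}p_j^{1/4}.\tag{9}$$

*Step 2: counting scales.* Let $X^{*L}$ be a sum of $L$ independent copies of $X$. It is determined by how often each of the $n$ summands takes each of its values. Thus $H(X^{*L})\le nm\log(L+1)$.

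Suppose $p_j\ge1/L$, and realise the $L$ copies as first coordinates of independent optimal pairs. With probability at least $1-e^{-1}$, some pair has its gap in $D_j$. Condition on all the unordered pairs, and on every orientation except that of the first such pair. Then $X^{*L}$ is uniform on two points at some distance $r\in D_j$.

That two-point law has $U_\lambda=\lambda re^{-\lambda r}\log2$. By concavity, $U_\lambda(X^{*L})\ge1/C$ for $2^j\le\lambda\le2^{j+1}$. Summing over $j$ in (3),

$$\#\{j:p_j\ge1/L\}\le Cnm\log(L+1).$$

*Step 3: summation.* Group the indices according to $2^{-i-1}<p_j\le2^{-i}$. Step 2 gives

$$\sum_{j:\,p_j\le u}p_j^{1/4}\le Cnm\sum_{i\ge0:\ 2^{-i}<2u}(i+1)2^{-i/4}\le Cnm\,u^{1/5}.$$

The other terms of the sum in (9) contribute at most $J+u^{-1}\sum_{j\ge J}p_j$. ∎

## Appendix C. Proof Details in Section 5

### C.1 Proof of Proposition 8

*Growth.* Put

$$\vartheta_j=\int e^{-\gamma^{-j}|x-\xi|}\,\Theta(dx)\in(0,\infty),\qquad r_j=\log(\vartheta_{j+1}/\vartheta_j)\ge0 .$$

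The integrand divided by $w$ is bounded and continuous. Weak convergence of $w\Theta_n$ therefore gives

$$r_j=\lim_n\log\frac{\mathbb E[e^{-\gamma^{-j-1}|V_n-V_n'|}\mid V_n]}{\mathbb E[e^{-\gamma^{-j}|V_n-V_n'|}\mid V_n]} .$$

Shifting the rewards by one index replaces $V_n$ by $V_{n+1}/\gamma$, and hence $r_j$ by $r_{j+1}$. So $(r_j)$ is stationary and ergodic.

Let $S(\lambda)=-\mathbb E\log\int e^{-\lambda|y-Y|}\eta(dy)$. The integral is the average of $\eta(Q_\lambda(Y))$ over $\Pi$, so $S(\lambda)\le H_\lambda(Y)$ by Jensen's inequality. By Fatou's lemma,

$$\mathbb Er_0\le\liminf_n\big(S(\gamma^n)-S(\gamma^{n-1})\big)\le\liminf_nS(\gamma^n)/n\le d\log\gamma .$$

The ergodic theorem now gives $\Theta([\xi-\gamma^j,\xi+\gamma^j])\le e\,\vartheta_j\le\gamma^{dj+o(j)}$.

*The case $d=1$.* By (6), $U_\lambda(V_n)\to1$ for some $\lambda$. Let $\Phi\in L^\infty(\mathcal T)$ and $v(b)=\mathbb E[\Phi\mid\xi=b]$. By (5), $v(b)=\mathbb Ef_n(b+V_n)$ for almost every $b$. Forming the densities $\varrho$ from $V_n$, we obtain

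$$\Big|\frac1s\int_0^sv-\frac1t\int_{-t}^0v\Big|\le\|\Phi\|_\infty\|\varrho_s-\varrho_{-t}\|_1 .$$

The left side does not depend on $n$. By (4), it vanishes for almost all $s,t>0$. Hence $v$ is constant almost everywhere, and $\xi$ is independent of $\mathcal T$. Its conditional law $w\Theta$ is then $w\,dx$. ∎

### C.2 Proof of Lemma 9

The measure $\sigma$ is tempered. Fix a Schwartz function $\zeta$ whose Fourier multiplier has compact support and equals one near zero. Let $\zeta_\delta(x)=\delta\zeta(\delta x)e^{i\omega x}$.

For small $\delta$, the transform of $\sigma*\zeta_\delta$ is supported at $\omega$ and agrees with $\widehat\sigma$ near $\omega$. So $\sigma*\zeta_\delta=p(x)e^{i\omega x}$ for a polynomial $p$. Convolving $w$ with a rapidly decreasing function gives $O(w)$, so $\int|p|\,w<\infty$. Hence $p$ is a constant $c_\omega$.

These local descriptions determine $\widehat\sigma$. Finally, the rapid decay of $\zeta_\delta$ gives

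$$2T|c_\omega|=\int_{-T}^T|\sigma*\zeta_\delta|\le\|\zeta\|_1\,|\sigma|([-2T,2T])+o(1).\qquad∎$$

## Appendix D. Proof Details in Section 6

### D.1 Proof of Proposition 12

*A Hilbert-valued martingale.* Take $f$ from Lemma 2. In $L^2(\mathbb R,dt/(1+t^2))$, put $\Psi(a,b)=f(a,b+\cdot)$ and $M_k=\Psi(W_k)$. This is a bounded martingale, so it converges almost surely and in $L^2$ to some $M_\infty$. The translations $\tau_sv=v(\cdot+s)$ are strongly continuous, and $\|\tau_s\|^2\le3$ for $|s|\le1$.

Since $\mathbb EM_\infty=f(1,\cdot)$, the function $M_\infty$ is non-constant with positive probability. The periods of a non-constant function form a discrete group. So there are $\rho\in(0,1]$ and $\alpha>0$ such that, with probability at least $3\alpha$, $M_\infty$ has no period in $(0,\rho]$.

*Choice of constants.* A real random walk with finite positive mean has tight overshoots. Hence there is $B>1$ such that, for every $x\ge1$, some $A_k$ lies in $[x,Bx]$ with probability at least $1-\alpha$. Define the continuous functional

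$$\Delta(v)=\min_{\rho/(2B)\le|s|\le\rho}\|\tau_sv-v\|^2 .$$

There are $\delta>0$ and $k_0$ such that, with probability at least $2\alpha$, $\Delta(M_k)\ge\delta$ for all $k\ge k_0$.

Let $E_{k,j}$ be the event that $2^{-j}A_k\in[\rho/(2B),\rho/2]$. For each $k$, at most $1+\log_2B$ of these events occur.

*Inserting a pair.* Take a pair $(W,\tilde W)$ as in the definition of $q_j(N)$, independent of $W_k$. Then $\Psi(W_k\tilde W)=\tau_s\Psi(W_kW)$ with $s=A_k(\tilde Z-Z)$. If $E_{k,j}$ occurs and $|Z-\tilde Z|\in D_j$, then $\rho/(2B)\le|s|\le\rho$. On that event,

$$\Delta(M_k)\le6\|M_k-\Psi(W_kW)\|^2+2\|\Psi(W_k\tilde W)-M_k\|^2 .$$

Taking expectations and the supremum over pairs,

$$q_j(N)\,\mathbb E\big[\Delta(M_k);E_{k,j}\big]\le8\,\mathbb E\big[\|M_{k+N}-M_k\|^2;E_{k,j}\big].\tag{10}$$

*Summation.* Fix $k_1\ge k_0$. Choose $J$ so large that $x_J=2^J\rho/(2B)\ge1$ and $\mathbb P(\max_{k<k_1}A_k\ge x_J)\le\alpha/2$. For every $j\ge J$,

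$$\sum_{k\ge k_1}\mathbb E[\Delta(M_k);E_{k,j}]\ge\delta\,(2\alpha-\alpha-\alpha/2)=\delta\alpha/2 .$$

Sum (10) over $j\ge J$ and $k\ge k_1$. Martingale increments are orthogonal, and each belongs to at most $N$ of the time windows. Thus

$$\frac{\delta\alpha}2\sum_{j\ge J}q_j(N)\le8(1+\log_2B)\,N\,\mathbb E\|M_\infty-M_{k_1}\|^2 .$$

The last expectation tends to zero as $k_1\to\infty$. ∎

### D.2 Proof of Proposition 13

Let $\iota=I(g_1;Y)=\int\mathrm{KL}(g^{-1}\eta\,\|\,\eta)\,d\mu(g)$. Given $g_1,\dots,g_{i-1}$, the variables $Y$ and $Y^{(i-1)}$ determine each other. The chain rule therefore gives $I(g_1,\dots,g_n;Y)=n\iota$. We show that $h^*\ge\iota\ge\chi$.

*Step 1: $h^*\ge\iota$.* Let $\iota_r$ be the mutual information of $g_1$ and $Y$ given the multiset $\{g_1,\dots,g_r\}$. By the Hewitt–Savage law and reverse martingale convergence, conditional probabilities given this multiset converge in $L^1$ to the unconditional ones. Apply this to finite partitions of the ranges of $g_1$ and $Y$, and take the supremum over partitions. It follows that $\liminf_r\iota_r\ge\iota$.

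Let $N=n\ell$. Since $Y=(g_N\cdots g_1)^{-1}Y^{(N)}$, reversal of the steps and data processing give

$$H(W_N\mid\mathcal M_\ell)\ge I(g_1,\dots,g_N;Y\mid\mathcal B_1,\dots,\mathcal B_n).$$

In the chain rule, the $i$th term equals $I(g_i;Y^{(i-1)}\mid\mathcal B',\mathcal B'')$. Here $\mathcal B'$ is the multiset of the $r$ remaining steps in the current block, and $\mathcal B''$ lists the later multisets. Since $\mathcal B''$ is independent of $(g_i,\mathcal B')$, this term is at least $\iota_r$. Hence $h^*\ge\ell^{-1}\sum_{r\le\ell}\iota_r$. Now let $\ell\to\infty$.

*Step 2: entropy at unit resolution.* Replacing $\mu$ by $\frac12(\delta_{(1,0)}+\mu)$ preserves $\eta$ and the harmonic functions, and halves both $\iota$ and $\chi$. To prove $\iota\ge\chi$, we may therefore assume that the walk is lazy.

Let $a_0\in[1,2]$ be independent of the walk, with a density on $\Lambda$. If $\Lambda$ is discrete, take $a_0=1$. Put

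$$\mathsf H_n(\lambda)=H_\lambda(a_0Z_n\mid a_0A_n),\qquad \mathsf U_n(\lambda)=U_\lambda(a_0Z_n\mid a_0A_n).$$

The first quantity is finite by Lemma 4. Apply Lemma 2 to the starting points $(a_0,s\mathsf u)$ and $(a_0,-t\mathsf u)$. The upper bound in (4) and dominated convergence give $\mathsf U_n(\lambda)\to1$ for every $\lambda$.

Write $W_{n+1}=g_1(A_n',Z_n')$. Condition further on $g_1$, and remove the term $a_0R_1$ by Lemma 4. With $\varepsilon(\lambda)=\psi(\mathbb E\log(1+2\lambda|R|))$, this gives

$$\mathsf H_{n+1}(\lambda)\ge H_\lambda(\gamma_1a_0Z_n'\mid a_0A_n',g_1)-\varepsilon(\lambda)=\mathbb E\,\mathsf H_n(\lambda\gamma)-\varepsilon(\lambda).$$

By (3) and dominated convergence, with the integral oriented,

$$\mathsf H_{n+1}(\lambda)-\mathsf H_n(\lambda)\ge\mathbb E\int_\lambda^{\lambda\gamma}\mathsf U_n(\theta)\frac{d\theta}\theta-\varepsilon(\lambda)\longrightarrow\chi-\varepsilon(\lambda).$$

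Now $\varepsilon(\lambda)\to0$ as $\lambda\downarrow0$, and $\mathsf H_n$ is non-decreasing in $\lambda$. Hence $\mathsf H_n(1)\ge\chi n-o(n)$.

*Step 3: $\iota\ge\chi$.* Put $\lambda_n=e^{\chi n}$. Since $a_0Z_n=(a_0A_n)(Z_n/A_n)$, scaling, (3) and concavity give

$$\mathsf H_n(1)\le H_{\lambda_n}(Z_n/A_n)+\mathbb E|\log(a_0A_n)-\chi n|=H_{\lambda_n}(Y_n)+o(n).$$

One bit specifies whether $Y$ or $0$ is closer to $Y_n$. By Lemma 4,

$$H(Q_{\lambda_n}(Y_n)\mid Y,\Pi)\le\log2+\psi\Big(\mathbb E\log\big(1+\lambda_n\min\{|Y-Y_n|,|Y_n|\}\big)\Big).$$

After division by $n$, the logarithm tends to zero in probability, because $Y-Y_n=Y^{(n)}/A_n$. It is uniformly integrable by (2). So the right side is $o(n)$, and data processing gives

$$n\iota\ge I(Q_{\lambda_n}(Y_n);Y\mid\Pi)\ge H_{\lambda_n}(Y_n)-o(n)\ge\chi n-o(n).\qquad∎$$
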